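**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# ON THE SOLVABILITY OF EQUATIONS WITH CONTINUOUS φ-ACCRETIVE OPERATORS FROM A REFLEXIVE INTO A UNIFORMLY SMOOTH SPACE

**Abstract.** We prove that a continuous strongly φ-accretive operator, in Browder's sense, from a reflexive into a uniformly smooth Banach space is surjective. No modulus of continuity is required of the operator, and no continuity of φ. In the same spaces we obtain solvability theorems for weaker gauges of accretivity, under a condition on φ or on the gauge. For operators on $\ell_p$ and $L_p$, $1<p<\infty$, we determine exactly which gauges force the range to be open. In arbitrary Banach spaces, surjectivity can fail even for a Lipschitz strongly φ-accretive operator.

**1.** In his note on the method of steepest descent, Vainberg [1] considered operators $\Phi:E\to E_1$ for which $(\mathfrak Ah,\Phi'(x)h)$ is positive, where $\mathfrak A$ is an arbitrary, possibly nonlinear, map of $E$ into $E_1^*$. He observed that the equation

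$$\Phi(x)=y \tag{1}$$

then has at most one solution. He obtained existence only for special $\mathfrak A$, in the cases that became the theories of monotone [2, 3] and accretive [4, 5] operators.

Browder [6] took up general $\mathfrak A$, under the name of φ-accretivity, in order to unite these theories. He proved that a strongly φ-accretive operator is surjective if it is locally Lipschitz and $E_1^*$ is uniformly convex. Under stronger assumptions on $E_1$, a Hölder exponent greater than $1/2$ suffices. Later work [7–12] localized the inequality and weakened the assumptions on $E_1$. As far as we know, these theorems all restrict the modulus of continuity of $\Phi$, even in Hilbert space. The related inversion theorems of [13] assume a chain rule for the norm of the residual.

The restriction comes from the method. In Hilbert space a descent step of length $t$ reduces the residual by an amount of order $t$, with an error of the order of the squared increment of $\Phi$. For a merely continuous operator the error may dominate.

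Here we remove the restriction when $E$ is reflexive, and we also treat operators whose inverse need not be Lipschitz. We carry out the descent in a space of probability measures, which solves the equation for suitable averages of $\Phi$. We then pass from the averages to $\Phi$ itself by combining Maurey's sampling method [14] with an iterated-limit argument of Kalton [15].

**2.** All spaces are real. We write $(v,u)$ for the value of a functional $v$ at $u$, $B(a,r)$ for a closed ball, and $S$, $S_1^*$ for the unit spheres of $E$, $E_1^*$. The space $E_1$ is *uniformly smooth* if $\operatorname{grad}\|u\|^2$ exists and is uniformly continuous on bounded sets. Equivalently, $E_1^*$ is uniformly convex.

A map $\mathfrak A:S\to E_1^*$ is called *admissible* if $\|\mathfrak Ah\|\le1$ and the closure of $\mathfrak A(S)$ contains $S_1^*$. A *gauge* is a nondecreasing function $\gamma:(0,\infty)\to(0,\infty)$; we put $\gamma(0)=0$. We consider operators on an open convex set $U\subset E$ such that

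$$(\mathfrak Ah,\ \Phi(x+th)-\Phi(x))\ge\gamma(t)\qquad(h\in S,\ t>0,\ x,\,x+th\in U). \tag{2}$$

This implies

$$\|\Phi(x)-\Phi(x')\|\ge\gamma(\|x-x'\|). \tag{3}$$

Strong φ-accretivity means that $(\varphi(x-x'),\Phi(x)-\Phi(x'))\ge m\|x-x'\|^2$, where $m>0$ and $\varphi:E\to E_1^*$ is positively homogeneous, has dense range, and satisfies $\|\varphi(h)\|\le\|h\|$. It gives (2) with $\mathfrak Ah=\varphi(h)/\|\varphi(h)\|$ and $\gamma(t)=mt$.

We say that $E$ has *Banach–Saks exponent* $s>1$ if every weakly null sequence has a subsequence with $\|e_1+\dots+e_n\|=O(n^{1/s})$. One may take $s=p$ for $\ell_p$ and $s=\min(p,2)$ for $L_p$, $1<p<\infty$ [16].

To treat arbitrary gauges we use the following condition.

(χ) There is a set $D\subset S$ such that the closure of $\mathfrak A(D)$ contains $S_1^*$, and for every $v\in S_1^*$ there are an open neighbourhood $W$ of $v$ and a functional $l\in E^*$ with $(l,h)\ge1$ whenever $h\in D$, $\mathfrak Ah\in W$.

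It holds, for example, if $\mathfrak A$ has a continuous right inverse $S_1^*\to S$: take for $D$ the range of that inverse.

**Theorem 1.** *Let $E$ be reflexive, $E_1$ uniformly smooth, and $\mathfrak A$ admissible. Let $\Phi:U\to E_1$ be continuous and satisfy (2). Suppose that one of the following holds:*

*a) $\gamma(t)=mt$ with $m>0$;*

*b) $E$ has Banach–Saks exponent $s$ and $\limsup_{t\to0}\gamma(t)/t^s=\infty$;*

*c) $\gamma$ is any gauge and $\mathfrak A$ satisfies (χ).*

*Then $\Phi$ is a homeomorphism of $U$ onto an open subset of $E_1$.*

**Theorem 2.** *Let $\Phi:E\to E_1$ satisfy the hypotheses of Theorem 1 on every ball $\|x\|<R$, with the same $\mathfrak A$ and with a gauge $\gamma_R$. If $\|\Phi(x)\|\to\infty$ as $\|x\|\to\infty$, then (1) has exactly one solution for every $y\in E_1$, and it depends continuously on $y$.*

*The growth condition is automatic if $\gamma_R$ does not depend on $R$, or if $\gamma_R(t)=m(R)t$ with $m$ nonincreasing and $\int_1^\infty m(R)\,dR=\infty$. In particular, every continuous strongly φ-accretive operator from a reflexive into a uniformly smooth space is surjective.*

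Theorem 2 follows from Theorem 1. The range is open. If $\Phi(x_n)$ converges, then $\{x_n\}$ is bounded and hence Cauchy by (3), so the range is also closed. In the two special cases the growth condition follows by adding (2) over consecutive unit segments of a ray.

We turn to Theorem 1. By (3) it is enough to show that the range is open. After translations we may assume that $\Phi(0)=0$ and that $\|\Phi\|\le M$ on a ball $U_0=\{\|x\|<5R\}\subset U$. We shall prove that

$$\text{every }y\text{ with }0<\|y\|<\gamma(R)/4\text{ belongs to }\Phi(B(0,R)). \tag{4}$$

Fix such a $y$. We may assume that both spaces are separable. To see this, put $D=S$ in cases a) and b), and let $Jw=\operatorname{grad}\|w\|$, a continuous map on $E_1\setminus\{0\}$. Choose increasing sequences of separable subspaces $X_n\subset E$, $Y_n\subset E_1$ with

$$y\in Y_1,\qquad \Phi(U_0\cap X_n)\subset Y_n,\qquad J(Y_n\setminus\{0\})\subset\overline{\mathfrak A(D\cap X_{n+1})}.$$

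Let $X$ and $Y$ be the closures of their unions. Then $\Phi(U_0\cap X)\subset Y$. A unit functional $v\in Y^*$ attains its norm at a unit vector $w\in Y$, so $v=Jw|_Y$. Hence $v$ is a limit of functionals $\mathfrak Ah|_Y$ with $h\in D\cap X$. Moreover, if $\mathfrak Ah|_Y$ is close to $v$, then $(\mathfrak Ah,w)$ is close to 1, and $\mathfrak Ah$ is close to $Jw$ by uniform convexity. Thus admissibility and (χ) pass to $X,Y$. The other hypotheses plainly do so as well.

In items 3–6 the spaces $E$ and $E_1$ are therefore separable.

**3.** For $v\in E_1^*$, let $C(v)$ be the set of $h\in E$ such that $(v,\Phi)$ is nondecreasing along every segment of direction $h$ in $U_0$. Since $\Phi$ is continuous and monotonicity can be checked on short segments, $C(v)$ is a closed convex cone.

**Lemma 1.** *For every $v_0\in S_1^*$ there are $\delta\in(0,1)$ and $l\in E^*$ such that, whenever $\|v-v_0\|\le\delta$, the cone $C(v)$ contains a vector $h$ with $\|h\|\le1$ and $(l,h)\ge1$.*

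**Proof.** For $v\in S_1^*$, let $K(v)$ be the set of weak limits of sequences $h_k\in S$ with $\mathfrak Ah_k\to v$. This set is weakly compact, since the unit ball is weakly compact and weakly metrizable.

Let $h\in K(v)$. We may choose the corresponding sequence so that the numbers $\alpha_k=\|\mathfrak Ah_k-v\|$ have sum at most 1. By (2), within $U_0$,

$$(v,\ \Phi(z+th_k)-\Phi(z))\ge\gamma(t)-2M\alpha_k. \tag{5}$$

By Mazur's theorem, $h$ is the norm limit as $n\to\infty$ of finite convex combinations $\sum_{k\ge n}\lambda_kh_k$. Take $t<5R-\|z\|$ and add (5) along the polygonal line that starts at $z$ and has sides $t\lambda_kh_k$. In the limit we get $(v,\Phi(z+th)-\Phi(z))\ge0$, and in case a) we get the lower bound $mt$. Thus $K(v)\subset C(v)$.

We claim that in cases a) and b) we have $-h\notin C(v)$. In case a) this follows from the bound $mt$. In case b), suppose that $-h\in C(v)$. Put $e_k=h_k-h$ and pass to a subsequence with $\|e_1+\dots+e_n\|\le cn^{1/s}$, where $c>0$. For small $t$ let $n=\lfloor(R/ct)^s\rfloor$. Starting from 0, make the successive steps

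$$th_1,\ -th,\ th_2,\ -th,\ \dots,\ th_n,\ -th.$$

They stay in $U_0$, and (5) gives $n\gamma(t)-2M\le M$. Hence $\gamma(t)=O(t^s)$, contrary to b).

It follows that in cases a) and b) condition (χ) holds with $D=S$. Indeed, for each $h\in K(v)$ there is a functional that is nonnegative on $C(v)$ and positive at $h$. By weak compactness, a positive multiple $l$ of a finite sum of these functionals exceeds 1 on $K(v)$. If no neighbourhood $W$ were suitable for $l$, a weak limit would give a point of $K(v)$ at which $l\le1$.

So (χ) holds in all three cases. Take $W$ and $l$ for $v_0$, and choose $\delta$ so that $\|v-v_0\|\le\delta$ implies $v/\|v\|\in W$. A weak cluster point of a sequence $h_k\in D$ with $\mathfrak Ah_k\to v/\|v\|$ is the required vector. ∎

**4.** For a closed ball $B\subset E$, let $\mathcal P(B)$ be the set of Borel probability measures on $B$ with the Kantorovich metric $d$. It is complete, and $d$ metrizes weak convergence of measures. For $\mu\in\mathcal P(B(0,R))$ put

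$$\Phi_\mu(x)=\int\Phi(x+z)\,d\mu(z),\qquad\|x\|<4R.$$

By Skorokhod's representation and dominated convergence, this expression is jointly continuous in $(x,\mu)$. The operator $\Phi_\mu$ is bounded by $M$ and satisfies (2) and (3). Also $(v,\Phi_\mu)$ is nondecreasing in the directions of $C(v)$.

**Lemma 2.** *Let $v_0,\delta,l$ be as in Lemma 1, and put $N(u)=(v_0,u)+\delta\|u\|$. Let $Q=\Phi_\mu$, $\|a\|\le R$, $0<\rho<\sigma\le R$ and $\eta>0$. Then there are a point $x$ with $\|x-a\|=\sigma$ and a measure $\zeta\in\mathcal P(B(0,\rho))$ such that*

$$N\Big(\int Q(x+z)\,d\zeta(z)-Q(a)\Big)\le\eta.$$

**Proof.** The function $N_1(u)=(v_0,u)+\delta(\|u\|^2+\eta^2/4)^{1/2}$ majorizes $N$. It is differentiable, and its gradient lies within $\delta$ of $v_0$. Since $E$ is separable, it has an equivalent Gâteaux differentiable norm [17]. Let $\psi$ be the square of that norm, scaled so that $\psi(z)\ge\|z\|^2$.

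Choose $\varepsilon$ and $\lambda$ with $\varepsilon\|l\|\sigma=\eta/2$ and $\lambda\rho^2>4M+\varepsilon\sigma$. On $B(a,\sigma)\times\mathcal P(B(a,2\sigma))$ consider the bounded continuous functional

$$f(x,\pi)=N_1\Big(\int Q\,d\pi-Q(a)\Big)+\varepsilon(l,x-a)+\lambda\int\psi(z-x)\,d\pi(z).$$

Its value at the point $a$ and the unit mass at $a$ is at most $\eta/2$. By Ekeland's principle [18] there is a pair $(x,\pi)$ with $f(x,\pi)\le\eta/2$ such that, for all $(x',\pi')$,

$$f(x',\pi')\ge f(x,\pi)-\tfrac{\varepsilon}{3}\big(\|x'-x\|+d(\pi,\pi')\big). \tag{6}$$

Put $u=\int Q\,d\pi-Q(a)$. Then $N(u)\le\eta/2+\varepsilon\|l\|\sigma=\eta$. It remains to show that $\pi$ is carried by $B(x,\rho)$ and that $\|x-a\|=\sigma$; the translate of $\pi$ by $-x$ is then the required $\zeta$.

Put $v=\operatorname{grad}N_1(u)$, so that $\|v\|\le2$, and put $g(z)=(v,Q(z))+\lambda\psi(z-x)$. Apply (6) to $(x,(1-\theta)\pi+\theta\pi')$, divide by $\theta$, and let $\theta\to0$. This gives

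$$\int g\,d\pi'-\int g\,d\pi\ge-\tfrac\varepsilon3\,d(\pi,\pi'). \tag{7}$$

First, obtain $\pi'$ by moving to $x$ all the mass of $\pi$ outside $B(x,\rho)$. For $z\in B(a,2\sigma)\setminus B(x,\rho)$ we have

$$g(x)-g(z)+\tfrac\varepsilon3\|z-x\|\le4M-\lambda\rho^2+\varepsilon\sigma<0.$$

By (7), that mass is zero.

Next take $h\in C(v)$ with $\|h\|\le1$ and $(l,h)\ge1$. For small $t>0$, the translate of $\pi$ by $-th$ is still carried by $B(a,2\sigma)$. Since $(v,Q(z-th))\le(v,Q(z))$, inequality (7) gives

$$\lambda\int[\psi(z-x-th)-\psi(z-x)]\,d\pi\ge-\varepsilon t/3.$$

If $\|x-a\|<\sigma$, we may also apply (6) to $(x-th,\pi)$, which gives

$$\lambda\int[\psi(z-x+th)-\psi(z-x)]\,d\pi\ge\varepsilon t-\varepsilon t/3.$$

Add these two inequalities and divide by $t$. As $t\to0$, the left side tends to zero by Gâteaux differentiability and dominated convergence. The right side equals $\varepsilon/3$. Hence $\|x-a\|=\sigma$. ∎

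**5.** Fix numbers $\rho_k\downarrow0$ with $0<\rho_1\le R$ and $\|\Phi\|\le\gamma(R)/4$ on $B(0,\rho_1)$. Given measures $\mu_k\in\mathcal P(B(0,\rho_k))$ and a nonempty finite set $A\subset\mathbb N$, put

$$\Phi_A=\frac1{|A|}\sum_{k\in A}\Phi_{\mu_k}.$$

This is again an operator of the form $\Phi_\mu$.

**Lemma 3.** *The measures $\mu_k$ can be chosen so that, for every $A$, the equation $\Phi_A(x)=y$ has a solution $x_A\in B(0,R)$.*

**Proof.** The sphere $S_1^*$ is separable. We may therefore cover it by countably many open balls with centres $v_j$ and radii $\delta_j$ supplied by Lemma 1. Put $N_j(u)=(v_j,u)+\delta_j\|u\|$. This function has Lipschitz constant at most 2.

Let $a$ run through a countable dense subset of $B(0,R)$, and let $\sigma\le R$ and $\eta$ run through the positive rationals. For each choice of $A,j,a,\sigma,\eta$, consider the sequences $\{\mu_k\}$ for which

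$$N_j(\Phi_A(x)-\Phi_A(a))<\eta\quad\text{for some }x\text{ with }\|x-a\|=\sigma. \tag{8}$$

They form an open subset of the completely metrizable space $\prod_k\mathcal P(B(0,\rho_k))$.

This subset is dense. Given a sequence, first contract the measures $\mu_k$, $k\in A$, slightly towards the origin. Apply Lemma 2 to the resulting operator $Q=\Phi_A$, with $\eta/2$ in place of $\eta$. Take $\rho$ so small that $\|Q(a+z)-Q(a)\|<\eta/4$ on $B(0,\rho)$, and that each $\mu_k*\zeta$, $k\in A$, is still carried by $B(0,\rho_k)$. Replacing these $\mu_k$ by $\mu_k*\zeta$ moves them by at most $\rho$ and yields (8).

By Baire's theorem, we can fix one sequence for which (8) holds for all the choices.

Let $Q=\Phi_A$, so that $\|y-Q(0)\|<\gamma(R)/2$. The set $\Omega=Q(B(0,R))$ is closed, by (3) and continuity. Suppose that $y\notin\Omega$.

We use the smooth variational principle [17, Theorem I.2.3]. In a space with a Fréchet differentiable norm, a proper lower semicontinuous function bounded below attains its minimum after the addition of a Fréchet differentiable function $g$ with $\sup|g|$ and $\sup\|g'\|$ arbitrarily small. Apply this to the function equal to $\|u-y\|$ on $\Omega$ and to $+\infty$ elsewhere.

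We obtain a minimum point $Q(b)\in\Omega$ with $\|Q(b)-y\|<\gamma(R)/2$. Then $\|Q(b)-Q(0)\|<\gamma(R)$, so $\|b\|<R$ by (3). The gradient of $\|u-y\|+g(u)$ at $Q(b)$ is nonzero. Normalizing it, we get $v\in S_1^*$ such that

$$(v,\ u-Q(b))\ge-o(\|u-Q(b)\|),\qquad u\in\Omega.$$

Choose $j$ with $\theta=\delta_j-\|v-v_j\|>0$. By continuity of $Q$ there is a rational $\sigma>0$ such that $B(b,2\sigma)\subset B(0,R)$ and, for $x\in B(b,2\sigma)$,

$$N_j(Q(x)-Q(b))\ge\tfrac\theta2\|Q(x)-Q(b)\|\ge\tfrac\theta2\,\gamma(\|x-b\|).$$

If $\|a-b\|\le\sigma/2$, the point $x$ in (8) satisfies $\sigma/2\le\|x-b\|\le2\sigma$. Therefore

$$\tfrac\theta2\,\gamma(\sigma/2)<\eta+2\|Q(a)-Q(b)\|.$$

This is impossible for $a$ close to $b$ and $\eta$ small. ∎

**6.** The solutions $x_A$ lie only in a weakly compact set, and $\Phi$ need not be weakly continuous. We therefore need strong convergence.

**Lemma 4.** *There are sets $A_n$ with $\min A_n\to\infty$ such that $x_{A_n}$ converges in norm.*

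**Proof.** Let $w_1,\dots,w_n$ be independent, finitely valued random vectors in $E_1$, with mean zero and norm at most $2M$. Uniform smoothness gives

$$\|u+w\|^2\le\|u\|^2+(\operatorname{grad}\|u\|^2,w)+o(\|w\|)$$

uniformly for bounded $u$. Adding the vectors $w_i/n$ one at a time, we find that

$$\mathbf E\Big\|\frac1n\sum_{i=1}^nw_i\Big\|\le\kappa_n,$$

where $\kappa_n\to0$ depends only on $n$, $M$ and $E_1$.

Let $I=\{k_1<\dots<k_{nr}\}$. Divide the positions $1,\dots,nr$ into $n$ consecutive groups of $r$. Let $\tau$ select one position from each group, uniformly and independently, and let $I_\tau\subset I$ be the corresponding set of $n$ elements.

The random vector $\Phi_{I_\tau}(x_I)$ has mean $\Phi_I(x_I)=y$, so $\mathbf E\|\Phi_{I_\tau}(x_I)-y\|\le\kappa_n$. Inequality (3) for the operator $\Phi_{I_\tau}$ gives

$$\gamma(\|x_I-x_{I_\tau}\|)\le\|\Phi_{I_\tau}(x_I)-y\|.$$

By Markov's inequality, for every $r$ and every $I$,

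$$\mathbf E\|x_I-x_{I_\tau}\|\le\varepsilon_n:=\inf_{t>0}\Big(t+\frac{2R\kappa_n}{\gamma(t)}\Big). \tag{9}$$

Clearly $\varepsilon_n\to0$.

Fix a free ultrafilter on $\mathbb N$. For a bounded function of $k_1<\dots<k_n$, let $\operatorname{Lim}$ denote the iterated limit $\lim_{k_1}\cdots\lim_{k_n}$ along this ultrafilter. Limits in $E$ and $E^*$ are taken in the weak topology, and they exist by reflexivity. Put

$$u_n=\operatorname{Lim}\,x_{\{k_1,\dots,k_n\}}.$$

For every fixed $\tau$ we have $\operatorname{Lim}x_{I_\tau}=u_n$, while $\operatorname{Lim}x_I=u_{nr}$. By (9) and weak lower semicontinuity of the norm, $\|u_{nr}-u_n\|\le\varepsilon_n$. Exchanging $n$ and $r$, we obtain $\|u_n-u_r\|\le\varepsilon_n+\varepsilon_r$. Thus $u_n$ converges in norm.

For $|A|=n$, choose $l_A\in E^*$ with $\|l_A\|\le1$ and $(l_A,x_A-u_n)=\|x_A-u_n\|$. Take $r=2$, and let $\tau'$ be the selection complementary to $\tau$. In the expression $(l_{I_\tau},x_{I_{\tau'}}-u_n)$, each variable $k_i$ occurs in only one of the two factors. Taking the limits one at a time, we get

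$$\operatorname{Lim}\,(l_{I_\tau},\,x_{I_{\tau'}}-u_n)=(\operatorname{Lim}l_{I_\tau},\ \operatorname{Lim}x_{I_{\tau'}}-u_n)=0.$$

Consequently, for every $\tau$,

$$\operatorname{Lim}\|x_A-u_n\|=\operatorname{Lim}\,(l_{I_\tau},\,x_{I_\tau}-x_{I_{\tau'}})\le\operatorname{Lim}\|x_{I_\tau}-x_{I_{\tau'}}\|.$$

The selections $\tau$ and $\tau'$ have the same distribution. Averaging over $\tau$ and using (9) gives $\operatorname{Lim}\|x_A-u_n\|\le2\varepsilon_n$. So there is a set $A_n$ of $n$ elements with $\min A_n\ge n$ and $\|x_{A_n}-u_n\|\le2\varepsilon_n+1/n$. ∎

Let $x_0=\lim x_{A_n}$. The vector $y=\Phi_{A_n}(x_{A_n})$ is an average of values of $\Phi$ on the ball with centre $x_0$ and radius $\|x_{A_n}-x_0\|+\rho_{\min A_n}$. This radius tends to zero, so $\Phi(x_0)=y$ by continuity. This proves (4), and with it Theorems 1 and 2.

**7.** In the classical spaces, condition b) cannot be weakened. In Hilbert space the threshold is the gauge $t^2$.

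**Theorem 3.** *Let $1<p<\infty$. Let either $E=\ell_p$ and $s=p$, or $E=L_p(0,1)$ and $s=\min(p,2)$. For a gauge $\gamma$ the following are equivalent:*

*1) for every uniformly smooth $E_1$ and every admissible $\mathfrak A$, every continuous operator satisfying (2) on the open unit ball of $E$ has open range;*

*2) $\limsup_{t\to0}\gamma(t)/t^s=\infty$.*

*Moreover, there are an admissible $\mathfrak A$ and a bi-Lipschitz embedding $\Phi:E\to E\oplus_2\mathbb R$ with nowhere dense range which satisfies (2) on every ball $\|x\|<R$, with a gauge $c_Rt^s$.*

**Proof.** The implication 2) ⇒ 1) is part of Theorem 1. If 2) fails, then $\gamma(t)\le Ct^s$ on $(0,2]$, and a multiple of the operator in the last assertion violates 1). It remains to construct this operator.

There are unit vectors $e_k\in E$ and biorthogonal functionals $e_k^*$ such that, writing $x_k=(e_k^*,x)$,

$$\sum|x_k|^s\le\|x\|^s,\qquad\Big\|\sum c_ke_k\Big\|\le C\Big(\sum|c_k|^s\Big)^{1/s}.$$

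In $\ell_p$ take the standard basis. In $L_p$ take normalized indicators of disjoint intervals if $p\le2$, and the Rademacher functions if $p>2$. Put

$$f(x)=\Big(1+\sum(x_k^+)^s\Big)^{1/s}-\Big(1+\sum(x_k^-)^s\Big)^{1/s},\qquad\Phi(x)=(x,f(x)).$$

The function $f$ has Lipschitz constant at most 2. So $\Phi$ is a bi-Lipschitz embedding, and its range, being a graph, is nowhere dense. For $\|x\|<R$, the derivative of $f$ in the direction $e_k$ is at least $(1+R^s)^{1/s-1}|x_k|^{s-1}$. Hence, within this ball,

$$f(x+te_k)-f(x)\ge c'_Rt^s,\qquad c'_R>0.$$

Every $a\in E^*$ is the limit of the functionals $a-\sum_{k>n}(a,e_k)e_k^*$, because the sequence $(a,e_k)$ belongs to $\ell_{s/(s-1)}$. We can therefore choose a dense sequence $v_j=\langle a_j,b_j\rangle$ in the unit sphere of $E^*\oplus_2\mathbb R$ such that each $a_j$ vanishes on all but finitely many $e_k$.

If $|b_j|\le1/8$, choose $h_j\in S$ with $(a_j,h_j)>1/2$. Then $(v_j,\Phi)$ gains at least $t/4$ over the step $th_j$. If $|b_j|>1/8$, choose $h_j=(\operatorname{sign}b_j)e_k$ with $(a_j,e_k)=0$. Then the gain is at least $c'_Rt^s/8$.

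In both cases there are infinitely many choices, so the $h_j$ may be taken distinct. Put $\mathfrak Ah_j=v_j$, and put $\mathfrak Ah=\langle\operatorname{grad}\|h\|,0\rangle$ for the remaining $h\in S$. This map is admissible. Since $t<2R$, inequality (2) holds with a gauge $c_Rt^s$. ∎

**8.** Some assumption on the spaces is necessary even in Browder's Lipschitz case. The logarithmic weights in the following construction resemble those of Kalton and Peck [19].

**Theorem 4.** *There are nonseparable Banach spaces $E,E_1$, a map $\mathfrak A$ of $S$ onto $S_1^*$, and a Lipschitz operator $\Phi:E\to E_1$ that satisfies (2) on all of $E$ with $\gamma(t)=t/50$ and is not surjective.*

**Proof.** Let $E=\ell_1(\Gamma)$, where $\Gamma$ has the cardinality of the continuum, and let $\varepsilon=1/100$. For $n=0,1,\dots$ put $w_n(\tau)=\max(1-|\tau-n|,0)$, and choose $q_n\in(1,\infty)$ with

$$\big(\tfrac12e^{-(n+1)/\varepsilon}\big)^{1/q_n}\ge\tfrac12.$$

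Let $p_n$ be the conjugate exponent, and let $Z$ be the $\ell_1$-sum of the spaces $\ell_{p_n}(\Gamma)$. A unit functional on $Z$ is an array with countably many nonzero entries, each of modulus at most 1. Define $T:E\to Z$ by

$$T(x)_{n,i}=x_iw_n(\tau_i),\qquad\tau_i=\varepsilon\ln(\|x\|/|x_i|),$$

with the value 0 when $x_i=0$.

On $[0,\infty)$ we have $\sum_nw_n=1$, and the map $\tau\mapsto(w_n(\tau))_n\in\ell_1$ has Lipschitz constant 2. Hence, along a line with direction $h\in S$, the coordinates of $T$ are absolutely continuous, and almost everywhere

$$\frac d{dt}T_{n,i}=h_iw_n(\tau_i)+r_{n,i},\qquad\sum_{n,i}|r_{n,i}|\le2\varepsilon\sum_i\Big(|h_i|+\frac{|x_i|}{\|x\|}\Big)=4\varepsilon. \tag{10}$$

In particular, $T$ is Lipschitz.

For $h\in S$, the array $g^h_{n,i}=(\operatorname{sign}h_i)|h_i|^{1/q_n}$ is a unit functional on $Z$. The indices with $|h_i|\ge|x_i|/(2\|x\|)$ carry at least half of $\sum|h_i|$. For such an index, $w_n(\tau_i)\ne0$ implies $|h_i|^{1/q_n}\ge1/2$. By (10), the function $(g^h,T)$ increases in the direction $h$ at a rate of at least $1/4-4\varepsilon$.

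Put $E_1=Z\oplus_2\mathbb R$. The sphere $S_1^*$ has the cardinality of the continuum, so we can partition $\Gamma$ into uncountable sets $\Gamma_v$, $v\in S_1^*$. Choose $i(v)\in\Gamma_v$ at which all the entries of $v$ vanish. Choose a linear operator $L:E\to E_1$ of norm at most 1 with $(v,Le_{i(v)})\ge1/2$ for all $v$. Set

$$\Phi(x)=\langle T(x),0\rangle+\tfrac18Lx.$$

Put $\mathfrak Ae_{i(v)}=v$, and put $\mathfrak Ah=\langle g^h,0\rangle$ for the remaining $h\in S$.

By (10), $(v,\Phi)$ increases in the direction $e_{i(v)}$ at a rate of at least $1/16-4\varepsilon>1/50$. For every $h\in S$, the pairing of $\Phi$ with $\langle g^h,0\rangle$ increases in the direction $h$ at a rate of at least $1/8-4\varepsilon$. This proves (2).

The last estimate also shows that the $Z$-component of $\Phi$ is injective. So the range of $\Phi$ cannot contain both $\langle0,0\rangle$ and $\langle0,1\rangle$. ∎

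**9.** We conclude with three remarks.

1) Condition (χ) holds for monotone operators on a reflexive space, where $E_1=E^*$ and $\mathfrak Ah=h$. It also holds for accretive operators on a uniformly smooth space, where $E_1=E$ and $\mathfrak Ah=\operatorname{grad}\|h\|$; here one may take $l=2v$. Theorem 2 thus treats both classes by one argument. For each class separately, existence is known in greater generality [2–5].

2) The condition $\int^\infty m=\infty$ in Theorem 2 is the Hadamard-type condition used by Vainberg [1] for differentiable accretive operators.

3) The proof of Theorem 1 is not constructive and gives no convergent iteration. We do not know whether $E_1$ may be an arbitrary reflexive space. The obstacle is the uniform law of large numbers behind (9).

## CITED LITERATURE

1. M. M. Vainberg, *On the convergence of the method of steepest descent for nonlinear equations*, DAN, **130**, 9 (1960).
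2. G. J. Minty, Duke Math. J., **29**, 341 (1962).
3. F. E. Browder, Bull. Amer. Math. Soc., **69**, 862 (1963).
4. F. E. Browder, Bull. Amer. Math. Soc., **73**, 875 (1967).
5. R. H. Martin, Proc. Amer. Math. Soc., **26**, 307 (1970).
6. F. E. Browder, *Normal solvability and φ-accretive mappings of Banach spaces*, Bull. Amer. Math. Soc., **78**, 186 (1972).
7. D. Downing, Pacific J. Math., **77**, 381 (1978).
8. W. O. Ray, J. Math. Anal. Appl., **88**, 566 (1982).
9. D. Downing, W. O. Ray, *Renorming and the theory of phi-accretive set-valued mappings*, Pacific J. Math., **106**, No. 1 (1983).
10. J. A. Park, S. Park, Proc. Amer. Math. Soc., **90**, 289 (1984).
11. J. S. Bae, S. Yie, Pacific J. Math., **125**, No. 2 (1986).
12. H. K. Pathak, S. N. Mishra, Arch. Math. (Brno), **49**, 17 (2013).
13. J. A. Jaramillo, S. Lajara, Ó. Madiedo, *Inversion of nonsmooth maps between Banach spaces*, arXiv:1712.00565.
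14. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981, exp. V.
15. N. J. Kalton, *Coarse and uniform embeddings into reflexive spaces*, Quart. J. Math., **58**, 393 (2007).
16. S. Banach, *Théorie des opérations linéaires*, Warsaw, 1932, Ch. XII.
17. R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.
18. I. Ekeland, J. Math. Anal. Appl., **47**, 324 (1974).
19. N. J. Kalton, N. T. Peck, Trans. Amer. Math. Soc., **255**, 1 (1979).
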